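# The Optimal Cost of Causal Discovery with Background Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experts often know that some variables are adjacent, that others are not, and how certain edges are oriented. The PC-BK algorithm uses such knowledge while it searches and provably recovers the true maximally oriented graph, but it can perform exponentially more conditional independence (CI) tests than necessary. In this work, we determine the necessary number of tests, up to a fixed polynomial factor, for *every* body of such knowledge $\mathcal B$, possibly combined with tiers. We define an explicit combinatorial quantity $\Lambda(\mathcal B)$ and give an algorithm that recovers the same graph on $n$ variables with $O(n^4\Lambda(\mathcal B))$ tests, in time $n^{O(1)}\Lambda(\mathcal B)$. We prove that every algorithm, even a randomized one, needs $\Omega(\Lambda(\mathcal B))-1$ tests. For example, when only non-adjacencies are known, the cost is exponential in the size of the largest set containing none of them, regardless of the degrees.

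## 1 Introduction

Constraint-based causal discovery learns a causal graph by testing conditional independences [2]. Its main expense is the search for separating sets, of which each pair of variables has exponentially many candidates.

Background knowledge (BK) can shorten this search, although it is traditionally applied only to the learned graph [3, 4]. Schubert, Aslanidis, Claassen and Magliacane [1] use known adjacencies, orientations and gaps during the search. Their central theorem states that, with oracle CI tests and consistent BK, their algorithm PC-BK returns the true maximally oriented partially directed acyclic graph (MPDAG). It does not say how many tests the knowledge saves, or how many it could save. Without BK, Franquesa Monés, Zhang and Uhler [5] show that $n^{O(s)}$ tests suffice and $2^{\Omega(s)}$ are necessary, where $s$ is the size of the largest undirected clique in the essential graph.

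In this work we strengthen the theorem of [1] from correctness to optimality. Under the same assumptions, our algorithm SPOT-BK returns the same MPDAG. For each $\mathcal B$, its number of tests is within a factor $O(n^4)$ of the best worst-case number (plus one) achievable by an algorithm designed for that particular $\mathcal B$. Both bounds are expressed through one quantity $\Lambda(\mathcal B)$ that depends on the knowledge alone. There are instances on which SPOT-BK is polynomial, while PC-BK and every exact post-processing method are exponential. We also extend the bounds to knowledge with a fixed number of false statements.

## 2 Background

Let $D$ be a DAG on a set $\mathbf V$ of $n\ge2$ variables. We write $Pa$ and $An$ for parents and ancestors in $D$, and count a node among its own ancestors and descendants. As in [1], we assume the Markov and faithfulness conditions and exclude latent confounders and selection bias. A CI test therefore reports whether $X\perp Y\mid\mathbf S$ holds as a d-separation in $D$. We use these standard facts [2, 6, 7, 8].

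- **(D1)** If $Pa(Y)\subseteq\mathbf S$, $X\notin\mathbf S$, and $\mathbf S\cup\{X\}$ contains no descendant of $Y$, then $X\perp Y\mid\mathbf S$.
- **(D2)** $X\perp Y\mid\mathbf S$ iff $\mathbf S$ separates $X$ from $Y$ in the moral graph of $An(\{X,Y\}\cup\mathbf S)$. Every d-connecting path lies in this ancestral set.
- **(D3)** $X\not\perp Y\mid\mathbf S$ iff there is an *open walk* between $X$ and $Y$: one whose colliders are in $\mathbf S$ and whose non-colliders are not. Walks may repeat nodes.
- **(D4)** Two DAGs are Markov equivalent iff they share their skeleton and v-structures.

The BK $\mathcal B$ assigns to some pairs an *adjacency* $X-Y$, an *orientation* $X\to Y$, or a *gap* (non-adjacency). We call the first two *known edges*. We also let $\mathcal B$ partition $\mathbf V$ into ordered *tiers*, which forbids edges from later tiers to earlier ones. The setting of [1] is the case of one tier. A DAG that obeys all statements is *consistent* with $\mathcal B$, and $\mathcal B$ is *satisfiable* if such a DAG exists.

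The *true MPDAG* has the skeleton of $D$ and orients the edges on which all consistent DAGs equivalent to $D$ agree. It is obtained by orienting the v-structures, the known orientations and the edges between tiers, and then applying Meek's rules [3]. With no BK it is the essential graph, or CPDAG.

For satisfiable $\mathcal B$, let $\prec$ be the strict partial order generated by the known orientations and the tiers. Put
$$ {\downarrow}\mathbf S=\{V: V\preceq S\text{ for some }S\in\mathbf S\}. $$
A set $\mathbf R\subseteq\mathbf K$ is an *up-set* of $\mathbf K$ if $R\in\mathbf R$ and $R\prec K\in\mathbf K$ imply $K\in\mathbf R$. A consistent DAG has a topological order that extends $\prec$: sort by tier, and topologically within each tier. Moreover, if $U\prec V$ lie in the same tier, then $U\in An(V)$, because the chain from $U$ to $V$ can only use known orientations.

Finally, an undirected graph is chordal iff its nodes can be ordered so that the earlier neighbors of each node form a clique. Chordality can be checked in polynomial time. A chordal graph has at most $n$ maximal cliques, and these can be listed in polynomial time [9].

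## 3 Integrating BK Optimally into Causal Discovery

Our approach rests on three observations. First, it is enough to make progress at the last node $Y$, in a causal order, that still has a spurious edge, because the adjacencies of all later nodes are already correct. Second, the separating sets found so far then tell the children of $Y$ from its other neighbors, up to one of at most $n$ choices and one unknown split of a clique. Third, once the BK has pruned the possible splits, the remaining ones are hard for every algorithm. We begin with the third observation.

### 3.1 Blind Spots

**Definition 3.1.** Let $\mathcal B$ be satisfiable, let $X\ne Y$, and let $\mathbf K\subseteq\mathbf V\setminus\{X,Y\}$. Put
$$
\mathbf A={\downarrow}(\mathbf K\cup\{X,Y\})\setminus(\mathbf K\cup\{Y\}),\qquad
\mathbf P=\{X\}\cup\{V\in\mathbf A: V\text{ has a known edge to }\mathbf K\cup\{Y\}\}.
$$
The triple $(X,Y,\mathbf K)$ is a *blind spot* of $\mathcal B$ if

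1. there is no known edge between $X$ and $Y$;
2. there is no gap between a node of $\mathbf K$ and a node of $\mathbf K\cup\mathbf P\cup\{Y\}$;
3. $Y$ is $\prec$-incomparable with every node of $\mathbf K$, and $V\not\prec A$ for all $V\in\mathbf K\cup\{Y\}$ and $A\in\mathbf A$.

We define $\Lambda(\mathcal B)$ as the largest number of up-sets of $\mathbf K$ over all blind spots, and set $\Lambda(\mathcal B)=1$ if there is none.

In a blind spot, the BK allows any up-set of $\mathbf K$ to consist of common children of $X$ and $Y$, while the rest of $\mathbf K$ mediates between them. A CI test can check only one of these splits at a time. This gives the following bound, proved in App. A.1.

**Theorem 3.1.** *Let $\mathcal B$ be satisfiable. Suppose that, for every DAG consistent with $\mathcal B$, an algorithm performs at most $q$ CI tests and returns the true MPDAG with probability at least $\gamma$. Then $q\ge\gamma\Lambda(\mathcal B)-1$. The same holds for the CPDAG.*

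### 3.2 SPOT-BK

SPOT-BK starts from the complete undirected graph $\hat G$. Like PC-BK, it deletes an edge only after finding a separating set, even for a known gap. Every deletion goes through Alg. 1, after which we call the pair *recorded*.

> **Algorithm 1: Record$(X,Y,\mathbf S)$**, called only when $X\perp Y\mid\mathbf S$
>
> 1. While $X\perp Y\mid\mathbf S\setminus\{V\}$ for some $V\in\mathbf S$, remove $V$ from $\mathbf S$.
> 2. Delete $X-Y$ from $\hat G$ and set $sepset(X,Y)\gets\mathbf S$.
> 3. Set $Open(X,Y)\gets\{V\notin\mathbf S\cup\{X,Y\}: X\not\perp Y\mid\mathbf S\cup\{V\}\}$.
> 4. For each $T\in\{X,Y\}$ and $V\notin\mathbf S\cup\{X,Y\}$: if $T-V$ is in $\hat G$ and $T\perp V\mid\mathbf S$, call Record on $T$, $V$ and a copy of $\mathbf S$.

To separate $X$ from $Y$, we first use the records. Let $NonAn(Y)$ be the union of $Open(U,V)$ over all recorded pairs with $Y\in\{U,V\}\cup sepset(U,V)$. The undirected graph $\Gamma_{X,Y}$ has node set
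$$\{X\}\cup\big(Adj_{\hat G}(Y)\setminus NonAn(Y)\big).$$
Two of its nodes are joined unless they form a recorded pair whose separating set contains $Y$.

We then use the BK. For a maximal clique $\mathbf Q$ of $\Gamma_{X,Y}$, let
$$\mathbf W=\{V\in\mathbf Q\cup\{Y\}: Y\not\prec V\}.\tag{1}$$
Call a node $V$ *free* if

- $V\in\mathbf W\setminus\{X,Y\}$;
- $V$ is adjacent in $\hat G$, and has no gap, to every other node of $\mathbf W$; and
- $V$ has no known edge to $({\downarrow}\mathbf W)\setminus\mathbf W$.

The nodes whose role remains to be decided are
$$\mathbf K=\{V\in\mathbf W:\text{ every }V'\in{\downarrow}\mathbf W\text{ with }V\preceq V'\text{ is free}\}.\tag{2}$$
Alg. 2 tries the splits of $\mathbf K$ within a budget $b$. Alg. 3 doubles the budget until it suffices, so $\Lambda(\mathcal B)$ is never computed.

> **Algorithm 2: Separate-BK$(X,Y,b)$**
>
> 1. If $\Gamma_{X,Y}$ is not chordal, return.
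> 2. For each maximal clique $\mathbf Q\ni X$ of $\Gamma_{X,Y}$:
>    - Compute $\mathbf W$ and $\mathbf K$. If $(X,Y,\mathbf K)$ is not a blind spot, skip $\mathbf Q$.
>    - If $\mathbf K$ has more than $b$ up-sets, mark the current phase as *truncated*.
>    - For each of the $b$ smallest up-sets $\mathbf R$ of $\mathbf K$ (all of them, if there are fewer), set $\mathbf S\gets\mathbf W\setminus(\mathbf R\cup\{X,Y\})$. If $X\perp Y\mid\mathbf S$, call Record$(X,Y,\mathbf S)$ and return.

> **Algorithm 3: SPOT-BK**
>
> 1. Set $\hat G$ to the complete undirected graph on $\mathbf V$.
> 2. For $b=1,2,4,\dots$, run a *phase* of $n$ passes. A *pass* calls Separate-BK$(X,Y,b)$ for every ordered pair that is still adjacent. Stop after the first phase that is not truncated.
> 3. Orient $U\to Z\gets V$ for each unshielded triple with $Z\notin sepset(U,V)$.
> 4. Apply the orientations and tiers of $\mathcal B$, then Meek's rules, and return $\hat G$.

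Our main result is proved in App. A.2.

**Theorem 3.2.** *Let $D$ be consistent with $\mathcal B$, let $\omega$ be the size of a largest clique of $D$, and put $M=\min\{\Lambda(\mathcal B),n^{\omega-1}\}$. With oracle CI tests, SPOT-BK returns the true MPDAG using $O(n^4M)$ tests and time $n^{O(1)}M$.*

Thus the optimal worst-case number of tests $q^*(\mathcal B)$ satisfies, for every satisfiable $\mathcal B$,
$$\Lambda(\mathcal B)-1\ \le\ q^*(\mathcal B)\ \le\ O\big(n^4\Lambda(\mathcal B)\big).$$
In particular, a family of knowledge bases admits discovery with polynomially many tests iff $\Lambda$ is polynomially bounded on it. In that case it also admits discovery in polynomial time. The term $n^{\omega-1}$ keeps SPOT-BK polynomial on DAGs with bounded cliques when the BK is uninformative.

### 3.3 Imperfect BK

The bounds extend to experts who make a few mistakes. Let $\Lambda_k(\mathcal B)$ be the largest $\Lambda(\mathcal B')$ over all satisfiable $\mathcal B'$ obtained from $\mathcal B$ by discarding at most $k$ pairwise statements. We prove the following in App. A.3.

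**Corollary 3.3.** *Suppose we know only that $D$ respects the tiers and violates at most $k$ pairwise statements of $\mathcal B$. Then $O(n^{2k+4}\Lambda_k(\mathcal B))$ tests suffice to find the CPDAG of $D$, and $\Lambda_k(\mathcal B)-1$ are necessary in the worst case.*

## 4 Related Work

Meek [3] and Perković et al. [4] apply orientation BK to a learned CPDAG. BK is used during the search by the algorithms of [1], by tiered PC [10], and by local methods [11, 12]. Hiremath et al. [13] use an unreliable expert to order the tests. We are not aware of matching bounds for a given body of knowledge in this literature. Knowledge of gaps is called a super-structure in score-based learning, where parameters such as its treewidth and degree have been studied [14].

Without BK, the closest bounds are those of [5]. Mokhtarian et al. [15] learn DAGs of bounded clique number with polynomially many tests, so the $n^{\omega-1}$ term in Thm. 3.2 is a guarantee of a known type. Our contribution is the dependence on $\Lambda(\mathcal B)$. The lower bound builds on the idea of Zhang, Shiragur and Uhler [16], also used in [5], of hiding a missing edge in an undirected clique. Def. 3.1 identifies a form of this construction that respects arbitrary BK and that an algorithm can match.

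The ingredients of Alg. 1 are known. Reading ancestral relations from minimal independences and dependences is used in [17, 18], and step 4 adapts the additional test of RFCI [19]. Searching cliques among the neighbors of a node recalls the backward phase of greedy equivalence search [20].

With latent variables, Wang and Zhou [21] show that complete orientation under BK is NP-hard even when the equivalence class is given. We discuss the cost of testing in that setting in App. B.

## 5 Examples

Our results are theoretical, so we evaluate $\Lambda$ on examples in place of experiments.

**Gaps and adjacencies.** With no orientations and one tier, $\mathbf A=\mathbf P=\{X\}$ and every subset is an up-set. Hence $\Lambda=2^\kappa$, where $\kappa$ is the largest size of a set $\mathbf K$ such that $\mathbf K\cup\{X\}$ and $\mathbf K\cup\{Y\}$ are gap-free for two further nodes $X,Y$ with no known edge. If only gaps are known and the largest gap-free set has $h$ nodes, then $2^{h-2}\le\Lambda\le2^{h-1}$. Discovery is then polynomial exactly when $h=O(\log n)$.

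**Tiers.** Suppose that only tiers are known, with sizes $t_1,\dots,t_r$ and $r\ge2$. Condition 3 puts $\mathbf K\cup\{Y\}$ in one tier and $X$ in no later tier. Thus $\log_2\Lambda=\max\{t_1-2,\,t_2-1,\dots,t_r-1\}$.

**Orientations.** Suppose the BK consists of $c$ disjoint directed paths with $\ell\ge2$ nodes each, and there is one further node. Take that node as $Y$, the start of a path as $X$, and the rest as $\mathbf K$. This gives $\ell(\ell+1)^{c-1}$ up-sets, and no other choice with this $Y$ gives more. Choosing $Y$ on a path excludes that path from $\mathbf K$ and gives at most $2(\ell+1)^{c-1}$. So $\Lambda=\ell(\ell+1)^{c-1}$, which is $\Theta(n^c)$ for fixed $c$.

**Comparison to PC-BK and post-processing.** Let $n\ge3$. If $D$ is a star and all its gaps are known, then $\Lambda=2$. PC-BK tests the center against each leaf given every subset of the other leaves, which takes $(n-1)2^{n-2}$ tests.

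If $D$ is complete and only its path $V_1\to\dots\to V_n$ is known, then $\prec$ is total and $\Lambda=1$. PC-BK spends $2^{n-2}$ tests on the pair $V_n,V_1$. Any exact method that first learns the CPDAG without BK also needs $2^{n-2}$ tests here, by Lem. A.1 with empty BK. SPOT-BK uses $O(n^4)$ tests on both instances.

## 6 Conclusions

We showed that blind spots determine the cost of causal discovery with adjacencies, orientations, gaps and tiers, up to a fixed polynomial factor. One sound and complete algorithm attains this cost for every body of such knowledge, in both tests and running time. The best polynomial factor, and an analogous characterization with latent variables, remain open.

## A Proofs

### A.1 Proof for Thm. 3.1

Fix a blind spot $(X,Y,\mathbf K)$ and a linear extension of $\prec$. For an up-set $\mathbf R$ of $\mathbf K$, arrange the nodes in the blocks
$$\mathbf A,\quad \mathbf K\setminus\mathbf R,\quad \{Y\},\quad \mathbf R,\quad \text{all other nodes},$$
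and order each block by the fixed extension. This order extends $\prec$, because $\mathbf A\cup\mathbf K\cup\{Y\}$ is closed under predecessors, condition 3 holds, and $\mathbf R$ is an up-set.

Let $D_{\mathbf R}$ contain the known edges and all edges between $\mathbf K$ and $\mathbf K\cup\mathbf P\cup\{Y\}$, oriented along this order. By condition 2, $D_{\mathbf R}$ is consistent with $\mathcal B$. By condition 1, $X$ and $Y$ are non-adjacent. For $K\in\mathbf K$, the v-structure $X\to K\gets Y$ is present iff $K\in\mathbf R$. So different up-sets give different CPDAGs and different MPDAGs.

Let $D^+_{\mathbf R}$ be $D_{\mathbf R}$ with all missing edges from $\mathbf P$ to $Y$ added.

**Lemma A.1.** *All the DAGs $D^+_{\mathbf R}$ are Markov equivalent. If a test $U\perp V\mid\mathbf S$ has different answers in $D_{\mathbf R}$ and $D^+_{\mathbf R}$, then $\mathbf R=\mathbf K\setminus(\mathbf S\cup\{U,V\})$.*

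*Proof.* In $D^+_{\mathbf R}$, the set $\mathbf K\cup\{Y\}$ is a clique, and each of its nodes has exactly $\mathbf P$ as its parents outside the clique. Hence no edge inside the clique belongs to a v-structure. Only the directions of these edges depend on $\mathbf R$, so (D4) gives the first claim.

Put $\mathbf T=\mathbf S\cup\{U,V\}$ and suppose $\mathbf R\ne\mathbf K\setminus\mathbf T$. One of two cases occurs.

*Some $R\in\mathbf R$ lies in $\mathbf T$.* Then $Y$ and all its parents in $D^+_{\mathbf R}$ are parents of $R$ in $D_{\mathbf R}$. The added edges therefore change neither $An(\mathbf T)$ nor its moral graph. By (D2), the answers agree.

*Some $K\in\mathbf K\setminus\mathbf R$ lies outside $\mathbf T$.* In an open walk of $D^+_{\mathbf R}$, replace each use of an added edge $P\to Y$ by $P\to K\to Y$. This gives an open walk of $D_{\mathbf R}$. Conversely, every open walk of $D_{\mathbf R}$ is one of $D^+_{\mathbf R}$. By (D3), the answers agree. ∎

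*Proof of Thm. 3.1.* The claim is trivial if there is no blind spot. Otherwise take one with $\Lambda=\Lambda(\mathcal B)$ up-sets, and choose $\mathbf R$ uniformly among them.

Fix the random choices of the algorithm and run it for at most $q$ tests, answering as in the DAGs $D^+_{\mathbf R}$. By Lem. A.1, these answers are also those of $D_{\mathbf R}$ for all but at most $q$ up-sets. For the remaining up-sets the algorithm returns one and the same graph, which is correct for at most one of them. Averaging over the random choices gives $\gamma\le(q+1)/\Lambda$. ∎

### A.2 Proof for Thm. 3.2

We first collect the facts behind Alg. 1. They are essentially known [17, 18, 19], and we include the short proofs.

**Lemma A.2.** *Let $\{U,V\}$ be a recorded pair with $\mathbf S=sepset(U,V)$.*

*(a) $\mathbf S\subseteq An(\{U,V\})$.*

*(b) $Open(U,V)$ is disjoint from $An(\{U,V\}\cup\mathbf S)$, is closed under descendants, and contains every common child of $U$ and $V$.*

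*(c) Suppose no call of Record is in progress. If $Y\to V$ is in $D$ and $U-Y$ is in $\hat G$, then $Y\in\mathbf S$.*

*Proof.* (a) Otherwise, let $Z$ be the topologically last node of $\mathbf S\setminus An(\{U,V\})$. It is not an ancestor of any other node of $\mathbf S\cup\{U,V\}$. A path that d-connects $U$ and $V$ given $\mathbf S\setminus\{Z\}$ would thus avoid $Z$, and would also d-connect them given $\mathbf S$. So there is no such path, and step 1 would have removed $Z$.

(b) Write $\mathbf T=An(\{U,V\}\cup\mathbf S)$. Conditioning on a further node of $\mathbf T$ leaves the moral graph in (D2) unchanged, so it preserves the separation. This proves disjointness.

Next let $Z'$ be a proper descendant of $Z\in Open(U,V)$. Since $Z\notin\mathbf T$, we have $Z'\notin\mathbf T\cup An(Z)$. A path that d-connects $U$ and $V$ given $\mathbf S\cup\{Z\}$ therefore avoids $Z'$. Its colliders are ancestors of $\mathbf S\cup\{Z'\}$, so it also d-connects given that set.

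Finally, conditioning on a common child $Z$ opens $U\to Z\gets V$. Hence $Z\notin\mathbf S$ and $Z\in Open(U,V)$.

(c) Suppose $Y\notin\mathbf S$. An open walk from $U$ to $Y$ given $\mathbf S$ would extend along $Y\to V$ to an open walk from $U$ to $V$. So $U\perp Y\mid\mathbf S$, and step 4 would have deleted $U-Y$. ∎

By (b), $NonAn(Y)$ is closed under descendants and contains no ancestor of $Y$.

Fix a topological order $<$ of $D$ that extends $\prec$. Edges of $D$ are never deleted from $\hat G$, and we call the other edges of $\hat G$ *spurious*. An ordered pair $(X,Y)$ is *ready* if $X-Y$ is spurious and no node after $Y$ has a spurious edge. In particular, $X<Y$.

**Lemma A.3.** *If $(X,Y)$ is ready when Separate-BK is called, then $\Gamma=\Gamma_{X,Y}$ is chordal. It has a maximal clique $\mathbf Q=\mathbf E\cup\{R_1,\dots,R_m\}$, with $m\ge0$, such that all nodes of $\mathbf E$ come before $Y$, $Y<R_1<\dots<R_m$, and*
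$$Pa(Y)\cup\{X\}\subseteq\mathbf E,\qquad Pa(R_i)=\mathbf E\cup\{Y,R_1,\dots,R_{i-1}\}.\tag{3}$$

*Proof.* Let $\mathbf E$ be the set of nodes of $\Gamma$ before $Y$. It contains $X$. It also contains $Pa(Y)$, because parents are adjacent to $Y$ in $\hat G$ and are not in $NonAn(Y)$. By Lem. A.2(a), $Y$ is not in the recorded separating set of two nodes before it. So $\mathbf E$ is a clique of $\Gamma$.

Let $R>Y$ be a node of $\Gamma$. Then $R\ne X$, so $R\notin NonAn(Y)$. The edge $Y-R$ is not spurious, so $Y\to R$ is in $D$. We show that the earlier neighbors of $R$ in $\Gamma$ are exactly $Pa(R)\setminus\{Y\}$, and that they form a clique.

- Let $U\in Pa(R)\setminus\{Y\}$. The pair $\{U,Y\}$ is not recorded, since otherwise its common child $R$ would be in $NonAn(Y)$. Also $U\notin NonAn(Y)$, since this set is closed under descendants. Hence $U$ is a node of $\Gamma$. It is joined to $R$, because a true edge is never recorded.
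- Any two nodes of $Pa(R)\setminus\{Y\}$ are joined. Otherwise they would form a recorded pair with $Y$ in its separating set, and their common child $R$ would be in $NonAn(Y)$.
- Let $U<R$ be a node of $\Gamma$ that is not a parent of $R$. As $R$ has no spurious edge, $\{U,R\}$ is recorded. Since $Y\to R$ is in $D$ and $U-Y$ is in $\hat G$, Lem. A.2(c) gives $Y\in sepset(U,R)$. So $U$ is not joined to $R$.

The earlier neighbors of every node of $\Gamma$ thus form a clique, and $\Gamma$ is chordal.

Now extend $\mathbf E$ greedily. Given $\mathbf Q_{i-1}=\mathbf E\cup\{R_1,\dots,R_{i-1}\}$, let $R_i$ be the first node outside it that is joined to all of it. Stop when there is none, at a maximal clique $\mathbf Q$. Each $R_i$ was eligible at all previous steps, so the sequence is increasing and $\mathbf Q_{i-1}$ consists of earlier neighbors of $R_i$. Any further earlier neighbor would be joined to all of $\mathbf Q_{i-1}$, contradicting the choice of $R_i$. Hence $Pa(R_i)\setminus\{Y\}=\mathbf Q_{i-1}$. ∎

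The next lemma connects this clique to the lower bound.

**Lemma A.4.** *For the clique of Lem. A.3, let $\mathbf W$ and $\mathbf K$ be given by (1) and (2), and put $\mathbf R=\mathbf W\cap\{R_1,\dots,R_m\}$. Then $(X,Y,\mathbf K)$ is a blind spot, $\mathbf R$ is an up-set of $\mathbf K$ with $|\mathbf R|\le\omega-1$, and*
$$X\perp Y\mid\mathbf W\setminus(\mathbf R\cup\{X,Y\}).$$

*Proof.* Since $<$ extends $\prec$, we have $\mathbf W=\mathbf E\cup\{Y\}\cup\mathbf R$. The displayed conditioning set is therefore $\mathbf E\setminus\{X\}$, and (D1) gives the independence. By (3), $\mathbf R\cup\{Y\}$ is a clique of $D$, so $|\mathbf R|\le\omega-1$.

Put $\mathbf Z={\downarrow}\mathbf W$. We establish three facts.

*(i) $Y\not\prec V$ for all $V\in\mathbf Z$.* This follows from (1) and transitivity.

*(ii) Every $V\in\mathbf Z$ with $V>Y$ lies in $\mathbf R$.* Choose $R\in\mathbf W$ with $V\preceq R$. Then $Y<V\le R$, so $R\in\mathbf R$. Since $Y\not\prec R$, the nodes $Y,V,R$ lie in one tier, and hence $V\in An(R)$. By (3), every ancestor of $R$ after $Y$ is some $R_j$. Together with (i), this gives $V\in\mathbf R$.

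*(iii) No node of $\mathbf R\cup\{Y\}$ has a known edge to $\mathbf Z\setminus\mathbf W$.* By (ii), the other endpoint would come before $Y$. It would thus be a parent, and by (3) it would lie in $\mathbf E\subseteq\mathbf W$.

By (3), each node of $\mathbf R$ is adjacent in $D$ to all other nodes of $\mathbf W$. With (iii), this shows that it is free. By (ii), its $\prec$-successors in $\mathbf Z$ lie in $\mathbf R$. So $\mathbf R\subseteq\mathbf K$, and $\mathbf R$ is an up-set.

It remains to check Def. 3.1, in which $\mathbf A\subseteq\mathbf Z$.

1. The nodes $X$ and $Y$ are non-adjacent in $D$, so they have no known edge.
2. The nodes of $\mathbf K$ are free. This and (iii) give $\mathbf P\subseteq\mathbf W$, and free nodes have no gap to $\mathbf W$.
3. By (2), every $\prec$-successor in $\mathbf Z$ of a node of $\mathbf K$ is again in $\mathbf K$. So it is neither $Y$ nor in $\mathbf A$. By (i), $Y$ has no successor in $\mathbf K\cup\mathbf A$. ∎

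*Proof of Thm. 3.2.* Call a phase *good* if it is not truncated or if $b\ge n^{\omega-1}$.

*Correctness.* Any set $\mathbf K$ has at most $(|\mathbf K|+1)^{\omega-1}\le n^{\omega-1}$ subsets of size at most $\omega-1$. In a good phase, a call for a ready pair therefore either succeeds early or reaches the test of Lem. A.4. In both cases it deletes the edge.

At the start of a pass in a good phase, let $Y$ be the last node with a spurious edge. Each spurious edge $X-Y$ gives a pair $(X,Y)$ that stays ready until the edge is deleted. After the pass, neither $Y$ nor any later node has a spurious edge. Hence $n$ passes yield the true skeleton.

The final phase is good, and every deleted edge has a valid separating set. Step 3 of Alg. 3 thus finds the true v-structures [2], and step 4 yields the true MPDAG [3].

*Number of phases.* Only blind spots can truncate a phase, so a phase with $b\ge\Lambda(\mathcal B)$ is the last. A phase with $b\ge n^{\omega-1}$ ends with the true skeleton. In the phase after it, every $\mathbf K\cup\{Y\}$ is a clique of $D$, because the nodes of $\mathbf K$ are free. Then $\mathbf K$ has at most $2^{\omega-1}\le b$ up-sets, and this phase is not truncated. So the last budget is below $4M$, and the budgets sum to less than $8M$.

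*Tests.* A phase has $n$ passes over at most $n^2$ pairs, with at most $n$ cliques per pair and $b$ tests per clique. Alg. 2 therefore performs at most $8n^4M$ tests in total. Record is called at most once per pair, and each call performs $O(n^2)$ tests outside its recursive calls. This adds $O(n^4)$.

*Time.* Building $\Gamma_{X,Y}$, listing its maximal cliques, computing $\mathbf K$, checking Def. 3.1 and orienting the edges all take polynomial time. Every nonempty up-set is obtained by adding one node to a smaller up-set. Breadth-first search from the empty set thus lists the $b+1$ smallest up-sets in time $n^{O(1)}b$. ∎

### A.3 Proof for Cor. 3.3

There are at most $n^{2k}$ choices of $\mathcal B'$. Run steps 1 and 2 of SPOT-BK for each satisfiable one. Whether or not $D$ is consistent with $\mathcal B'$, a phase with $b\ge\Lambda(\mathcal B')$ is not truncated. Each run therefore uses $O(n^4\Lambda_k(\mathcal B))$ tests.

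Every run returns a supergraph of the true skeleton, with valid separating sets. The run that discards exactly the false statements returns the true skeleton. We select a run with the fewest edges, orient its v-structures and apply Meek's rules, which gives the CPDAG.

For the lower bound, apply Thm. 3.1 to a maximizing $\mathcal B'$. Every DAG consistent with it violates at most $k$ statements of $\mathcal B$. ∎

## B Limitations and Extensions

Our guarantees assume oracle tests, as do those of [1]. SPOT-BK may condition on large sets, and we make no claim about finite samples. Optimality refers to the worst consistent DAG for each $\mathcal B$, and we do not claim that the exponent 4 is best possible.

**Latent confounders.** The bound in terms of $\Lambda$ fails without causal sufficiency. Let $\mathcal B$ state that $X$ and $Y$ are each adjacent to $Z_1,\dots,Z_m$, and that all other pairs are gaps. Then $\Lambda(\mathcal B)=2$.

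For $I\subseteq\{1,\dots,m\}$, take $X\gets Z_i\to Y$ for $i\in I$ and $X\leftrightarrow Z_i\leftrightarrow Y$ otherwise, where each bidirected edge stands for its own latent confounder. Adjacent pairs are always dependent. Since $X$ and $Y$ are childless, $Z_i\perp Z_j\mid\mathbf S$ holds iff $\mathbf S$ contains neither of them. Finally, $X\perp Y\mid\mathbf S$ holds iff $\mathbf S=\{Z_i:i\in I\}$.

Each test thus singles out at most one of these $2^m$ inequivalent models. Identifying the model requires $2^m-1$ tests in the worst case, so a characterization with latent confounders needs a different parameter.
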